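\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\suc}{\mathrm{succ}}

\begin{document}
\title{One Shortest Path Approximates Probabilistic Physical Search When Probabilities Are Bounded from Below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent moves through a graph in search of an item whose price at each site is random, and pays for both travel and the item out of one budget. The \emph{Max-Probability} problem asks for the path most likely to end in a purchase. Hazon, Gonen and Kleb gave an $O(\log n+\log k)$ approximation for $n$ sites with $k$ prices each, assuming that every price has conditional probability at least $1/c$ for a constant $c$. Their proof relies on an approximation algorithm for \emph{Deadline-TSP}. We prove their theorem in one paragraph: under the same assumption, a single shortest-path computation achieves the constant ratio $c$. We add two independent complements. Under that assumption the problem has a polynomial-time approximation scheme. Without it, a $\rho$-approximation for \emph{Deadline-TSP} yields a $(\rho+1)$-approximation.
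\end{abstract}

\section{Introduction}
Consider a drone that must take one soil sample from any of several fields. Flying drains its battery, and so does drilling. The flight distances are known, but the energy needed to drill in a field becomes clear only after landing there. Every extra field on the route is another chance of success, and every extra flight leaves less energy for using that chance.

This is an instance of probabilistic physical search~\cite{AHKS08,HAKS13}. In the \emph{Max-Probability} version the budget is fixed, and the agent wants the largest possible chance of obtaining the item. The problem is NP-hard on general graphs. The main theorem of Hazon, Gonen and Kleb~\cite[Theorem~2]{HGK15} approximates it within $O(\log n+\log k)$, where $n$ is the number of sites and $k$ is the number of prices per site. The theorem assumes that each price, conditioned on none of the lower prices occurring, has probability at least $1/c$, for a constant $c>1$.

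Their proof splits each site into $k$ single-price sites, takes logarithms to turn probabilities into additive prizes, and rounds the prizes to integers. It then runs the \emph{Deadline-TSP} algorithm of Bansal, Blum, Chawla and Meyerson~\cite{BBCM04}, and converts the guarantee back to probabilities with a binomial series. The lower bound $1/c$ enters only in the rounding step.

We observe that this lower bound already implies the theorem. One site at which the agent can afford the lowest price gives success probability at least $1/c$, and no path gives more than $1$. So the agent may simply walk to any such site. This removes all of the steps above, including the call to \emph{Deadline-TSP}, and improves the ratio to $c$ on the same instances, for all $n$ and $k$ (Theorem~\ref{thm:main}).

We then give two complements, neither of which is used in that proof. Under the same assumption, allowing a constant number of stops gives a polynomial-time approximation scheme (Theorem~\ref{thm:ptas}). For arbitrary probabilities one stop is not enough, but a shortened form of the reduction of~\cite{HGK15} works with no lower bound at all (Theorem~\ref{thm:general}).

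\section{Related Work}
In economic search models such as Weitzman's~\cite{W79}, each alternative has a fixed inspection cost. Aumann, Hazon, Kraus and Sarne~\cite{AHKS08,HAKS13} let this cost depend on the position of the agent. They proved hardness results and designed algorithms for sites on a line. Brown, Hudack, Gemelli and Banerjee~\cite{BHGB17} developed exact and heuristic methods for complete metric graphs.

The closest work is that of Hazon, Gonen and Kleb~\cite{HGK15}, from which we take the model, the assumption and the connection to \emph{Deadline-TSP}. A journal version appeared as~\cite{HG20}; our theorem numbers and comparisons refer to the arXiv text. We do not know of an earlier observation that their assumption gives a constant ratio.

The $O(\log n)$ approximation for \emph{Deadline-TSP}~\cite{BBCM04} is built on point-to-point orienteering, which in turn uses the minimum-excess algorithm of Blum et al.~\cite{BCKLMM07}. Friggstad and Swamy~\cite{FS21} obtained a constant ratio in superpolynomial time. A recent preprint of Zhao and Xiao~\cite{ZX26} obtains $O(\sqrt{\log n/\log\log n})$ in polynomial time. Another, by Belgi and Nutov~\cite{BN26}, obtains a logarithmic ratio for monotone submodular rewards with time windows. These results offer other routes to \emph{Max-Probability}, each through a substantial routing algorithm. Our proof of the main theorem uses none of them.

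\section{Preliminaries}
An instance consists of an undirected graph $G=(V,E)$ on $n\ge 2$ sites with nonnegative edge lengths, a starting site $s$, and a budget $B\ge 0$. All numbers are rational, and $d$ denotes shortest-path distance. Each site $v$ has a list of at most $k$ prices $0\le c_{v,1}\le c_{v,2}\le\cdots$. The $i$th price occurs with probability $p_{v,i}>0$, and with the remaining probability the item is unavailable at $v$. Different sites are independent. A list may be empty, and the list of $s$ is empty.\footnote{In~\cite{HGK15}, short lists are padded with prices of probability zero. Omitting the padding changes neither the problem nor the quotients in~\eqref{eq:bound} for the remaining prices.}

A path starts at $s$ and may repeat sites. It is \emph{feasible} if its length is at most $B$. The agent succeeds if, on arriving at some site, its remaining budget covers the price it finds there. The remaining budget never grows, so only first arrivals matter. If a path $P$ first reaches $v$ after length $t_P(v)$, let
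\[
q_v(P)=\sum_{i\,:\;t_P(v)+c_{v,i}\le B}p_{v,i},
\]
and let $q_v(P)=0$ if $P$ avoids $v$. The success probability of $P$ is
\[
\suc(P)=1-\prod_{v\in V}\bigl(1-q_v(P)\bigr).
\]
\emph{Max-Probability} asks for a feasible path maximizing $\suc(P)$, and $\OPT$ denotes the maximum. A \emph{$\rho$-approximation} finds, in polynomial time, a feasible solution whose value is at least $1/\rho$ times the optimum.

The assumption of~\cite[Theorem~2]{HGK15} is that, for a constant $c>1$,
\begin{equation}\label{eq:bound}
\frac{p_{v,i}}{1-\sum_{j<i}p_{v,j}}\ \ge\ \frac1c
\qquad\text{for every site $v$ and each of its prices $c_{v,i}$.}
\end{equation}

\section{Max-Probability}
We first prove the main theorem, treating all values of $k$ at once. The two later subsections contain the complements.

\subsection{The case of probabilities bounded from below}
The idea is to compare the algorithm with the trivial bound $\OPT\le 1$.

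\begin{theorem}\label{thm:main}
On instances satisfying~\eqref{eq:bound}, Max-Probability has a $c$-approximation that uses one single-source shortest-path computation. In particular, for constant $c$ these instances can be approximated within $O(\log n)$, and hence within $O(\log n+\log k)$, for every $k$.
\end{theorem}

\begin{proof}
Compute the distances from $s$ with Dijkstra's algorithm~\cite{D59}, and look for a site $v$ whose lowest price satisfies $d(s,v)+c_{v,1}\le B$. If there is none, then no path reaches a site with enough budget to pay any of its prices. Hence $\OPT=0$, and staying at $s$ is optimal. Otherwise, return a shortest path $P$ from $s$ to such a site $v$. This path is feasible and leaves at least $c_{v,1}$ to spend at $v$. By~\eqref{eq:bound} with $i=1$,
\[
\suc(P)\ \ge\ p_{v,1}\ \ge\ \frac1c\ \ge\ \frac{\OPT}{c}.\qedhere
\]
\end{proof}

This proves both assertions of~\cite[Theorem~2]{HGK15}, as well as its single-price case~\cite[Theorem~1]{HGK15}. Nothing is lost in the dependence on $c$. The rounding step in~\cite{HGK15} costs a factor proportional to $-1/\log(1-1/c)$, which is $\Theta(c)$ for large $c$, so that analysis gives a ratio of order $c\,(\log n+\log k)$.

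\subsection{The case of several stops}
The ratio $c$ is tight for the algorithm above. Take a star centered at $s$, with many leaves that each offer one price with probability $1/c$, and a budget large enough to try them all. The algorithm achieves $1/c$, while $\OPT$ tends to $1$. However, each further useful stop shrinks the failure probability by a constant factor, so a few stops suffice. We find them by enumeration, a standard device in approximation schemes (see, e.g.,~\cite{S75}).

\begin{theorem}\label{thm:ptas}
Let $0<\epsilon<1$ and $m=\lceil c\ln(1/\epsilon)\rceil$. On instances satisfying~\eqref{eq:bound}, a feasible path with success probability at least $(1-\epsilon)\OPT$ can be found in time $n^m$ times a polynomial in the input size. For constant $c$ this is a polynomial-time approximation scheme.
\end{theorem}

\begin{proof}
For every sequence of at most $m$ distinct sites, other than $s$ and reachable from $s$, form the path that visits them in order along shortest paths. There are at most $n^m$ candidates, including the one that stays at $s$. Return the best feasible candidate.

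Let $P^*$ be optimal, and let $u_1,\dots,u_\ell$ be the sites $u$ with $q_u(P^*)>0$, in order of first arrival. At each of them the lowest price is affordable, so $q_{u_i}(P^*)\ge p_{u_i,1}\ge 1/c$. Put $j=\min\{\ell,m\}$, and let $P$ be the candidate for $u_1,\dots,u_j$. It arises from a prefix of $P^*$ by replacing subpaths with shortest paths. Thus $P$ is feasible, and for $i\le j$ we have $t_P(u_i)\le t_{P^*}(u_i)$ and hence $q_{u_i}(P)\ge q_{u_i}(P^*)$. If $\ell\le m$, this gives $\suc(P)\ge\OPT$. Otherwise,
\[
\suc(P)\ \ge\ 1-(1-1/c)^m\ \ge\ 1-e^{-m/c}\ \ge\ 1-\epsilon\ \ge\ (1-\epsilon)\OPT.\qedhere
\]
\end{proof}

\subsection{The case of arbitrary probabilities}
We now drop~\eqref{eq:bound}, and so leave the scope of the theorem of~\cite{HGK15}. A good path may then have to accumulate many small chances, and here the connection to the following problem is useful.

\begin{defn}
An instance of \emph{Deadline-TSP} is an undirected graph with a starting vertex, nonnegative edge lengths, and a nonnegative prize and deadline at each vertex. A path from the start earns the prize of a vertex, once, if it reaches the vertex after a length no greater than its deadline. The objective is to maximize the total prize.
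\end{defn}

Following~\cite{HGK15}, we create one vertex for each price, attach it at zero distance, and give it the budget minus the price as its deadline. Our change is to use the probabilities themselves as prizes.

\begin{theorem}\label{thm:general}
Suppose that Deadline-TSP has a $\rho(N)$-approximation on graphs with at most $N$ vertices. Then Max-Probability, with arbitrary probabilities, has a $(\rho+1)$-approximation, where $\rho=\rho(n(k+1))$.
\end{theorem}

\begin{proof}
For each price $c_{v,i}\le B$, attach a leaf to $v$ by an edge of length zero, with prize $p_{v,i}$ and deadline $B-c_{v,i}$. Give the original sites prize and deadline zero, and start at $s$. A path loses nothing by visiting all the leaves of $v$ on its first arrival at $v$. We may therefore regard solutions as paths $P$ in $G$, with prize $S(P)=\sum_v q_v(P)$. Cutting $P$ down to its longest feasible prefix changes no $q_v(P)$.

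The union bound gives $\suc(P)\le S(P)$. In the other direction, the standard estimate
\[
\bigl(1-\suc(P)\bigr)\bigl(1+S(P)\bigr)\ \le\ \prod_v\bigl(1-q_v(P)\bigr)\bigl(1+q_v(P)\bigr)\ \le\ 1
\]
gives $\suc(P)\ge S(P)/(1+S(P))$. By the first bound, the \emph{Deadline-TSP} algorithm yields a feasible $P$ with $S(P)\ge\OPT/\rho$. By the second, and because $x/(1+x)$ is increasing,
\[
\suc(P)\ \ge\ \frac{\OPT}{\rho+\OPT}\ \ge\ \frac{\OPT}{\rho+1}.\qedhere
\]
\end{proof}

With the $O(\log N)$ approximation for \emph{Deadline-TSP} of~\cite{BBCM04}, the ratio $O(\log n+\log k)$ thus holds on all instances. Better algorithms, such as that of~\cite[Theorem~2]{ZX26}, carry over in the same way. Unlike Theorems~\ref{thm:main} and~\ref{thm:ptas}, these consequences do depend on a cited routing algorithm.

\section{Conclusions and Future Work}
When the conditional probabilities are at least a constant $1/c$, one shortest path approximates \emph{Max-Probability} within $c$. This proves the theorem of Hazon, Gonen and Kleb with a better ratio. Under the same assumption, a constant number of stops comes within any fixed factor of the optimum. \emph{Deadline-TSP} becomes relevant only when probabilities may be small. We leave open whether that unrestricted case has a polynomial-time constant-factor approximation. By Theorem~\ref{thm:general}, such an algorithm for \emph{Deadline-TSP} would provide one.

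\end{document}
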